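# Searching a list of constraints in fixed dimension with logarithmically many separation calls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear programs of fixed dimension $d$ whose constraints are an unknown subset of a known list of $n$ inequalities. Given a point, an oracle either declares it feasible or returns a violated member of that subset. We show that $O(\log n)$ oracle calls, which is optimal, can be achieved deterministically in almost linear time. For earlier algorithms running in almost linear time, the number of calls was a power of $\log n$ whose exponent grew with $d$. The result extends to convex constraints of constant description complexity, provided roots of polynomials of bounded degree can be computed exactly.

*Keywords:* Algorithms, convex optimization, multidimensional search, separation oracles.

## 1 Introduction

We give a form of Megiddo's multidimensional search [14] in which the recursion on the dimension does not multiply the logarithms in the number of oracle calls. We first describe the setting.

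Throughout, $d$ is fixed, implicit constants may depend on it, and time is measured on the real RAM. We are given a set $\mathcal H$ of $n\ge 2$ affine functions on $\mathbf R^d$, a polyhedron $K_0$ defined by $O(1)$ inequalities, and an affine objective $\varphi$ that is bounded below on $K_0$. An unknown subset $\mathcal H^*\subseteq\mathcal H$ defines

$$P=\{\lambda\in K_0 : h(\lambda)\ge 0 \text{ for all } h\in\mathcal H^*\}.$$

A *separation oracle* $\mathcal S$ takes a point $\lambda$ and either returns some $h\in\mathcal H^*$ with $h(\lambda)<0$ or reports that there is none. The choice of $h$ may be adversarial. The *search problem* is to minimize $\varphi$ over $P$, or to determine that $P$ is empty.

Taking $K_0=\mathbf R^d$ and $\varphi=0$ gives the feasibility problem. This includes the *undecided linear programs* of Ashur and Har-Peled [4], in which $n$ hyperplanes are known but their feasible sides are not.

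In Megiddo's search, and in its weighted versions [1, 2, 3], one repeatedly asks which side of a hyperplane contains the solution. Because such questions are expensive, Agarwala and Fernández-Baca [2] sought to ask few of them. They showed that in the plane three questions resolve a quarter of the weight. In applications, however, one usually has only a test for points. A question about a hyperplane is then itself a search in dimension $d-1$ (see [3, 8]), and the total number of point tests is $O(\log^d n)$. Better constants at each level leave this exponent unchanged.

For undecided linear programs, two kinds of algorithms are known.

- Maass and Turán [10] achieve $O(\log n)$ calls by querying a centerpoint of all the remaining cells of the arrangement. This takes time polynomial in $n$, with an exponent that grows with $d$.
- Ashur and Har-Peled [4] achieve linear time with $O(\log^d n)$ calls. They also obtain $O(\log n)$ calls efficiently in the plane, and in time roughly $n^{1+\delta}$ when $d=3$. In higher dimensions their exponent of $\log n$ still grows linearly with $d$.

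Clarkson's method [7] does not apply, since we cannot sample from $\mathcal H^*$.

We show that neither exponent has to depend on $d$. Let $\log^{(k)}$ be the $k$-times iterated binary logarithm, with $\log^{(0)}n=n$, and let $\log^* n$ be the least $k$ such that $\log^{(k)}n\le 1$.

**Theorem 1** *Let $d$ be fixed. For every integer $k$ with $1\le k\le\log^* n$, the search problem can be solved deterministically with $O(k^{d-1}\log n)$ calls to $\mathcal S$ and $O(n+n\log^{(k)}n)$ additional work. The implicit constants do not depend on $k$.*

Thus $O(\log n)$ calls can be had with $O(n\log\log\log n)$ work, or with any other fixed number of logarithms. Linear work can be had with $O((\log^* n)^{d-1}\log n)$ calls.

The order $\log n$ is optimal. To see this, let $\mathcal H$ consist of the functions $\pm(\lambda_1-i)$ for $1\le i\le n/2$, and let $\mathcal H^*$ consist of those that are nonnegative when $\lambda_1=a$, for a hidden integer $a$ in the same range. If $\mathcal S$ returns the violated constraint nearest to the query point, then each call has only three possible answers. Finding $a$ therefore takes $\Omega(\log n)$ calls.

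The method also handles curved constraints. A set has *complexity at most $b$* if it is defined by a Boolean combination of at most $b$ polynomial equations and inequalities of degree at most $b$.

**Theorem 2** *Let $d$ and $b$ be fixed, and let $\mathcal H$ consist of $n$ closed convex sets in $\mathbf R^d$ of complexity at most $b$. Let $P$ be the intersection of $K_0$ with the members of an unknown subset $\mathcal H^*$, and let $\mathcal S$ return a member of $\mathcal H^*$ that excludes the query point whenever there is one. Suppose that $K_0$ is bounded or $\varphi$ is constant, and that real roots of polynomials of bounded degree can be computed in constant time. Then the search problem can be solved deterministically with $O(\log n)$ calls and $O(n\log\log n)$ additional work.*

Several ingredients come from earlier work. Answering many questions with few oracle calls is the principle of parametric search [9, 13]. Centerpoint queries were used in [4, 10], and the three-dimensional algorithm of [4] already treats several planar subproblems together. Here we advance all subproblems of a given dimension together, at every level of the recursion, and make them share a single shrinking list of constraints.

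Two limitations should be noted. First, we do not obtain $O(n)$ work and $O(\log n)$ calls simultaneously. Second, the oracle must return members of the known list. Our theorems do not cover oracles that return arbitrary separating hyperplanes, such as the subgradients of a general Lagrangian dual.

## 2 The algorithm

The algorithm remembers the best point of $P$ that it has queried, which we call the *incumbent*. Let $v$ be its objective value, with $v=+\infty$ if there is no incumbent yet. Define

$$K=\{\lambda\in K_0:\ \varphi(\lambda)<v,\ \text{ and } h(\lambda)\ge 0 \text{ for every } h \text{ returned so far}\}.$$

All query points will lie in $K_0$.

**Observation 1** *The set $K$ is convex and never grows. It contains every point of $P$ that is better than the incumbent. Hence, once $K$ is empty, either the incumbent is optimal or there is no incumbent and $P$ is empty.*

A flat $F$ is *cleared* if $K\cap F=\emptyset$. Our goal is to clear $\mathbf R^d$. A function *crosses* a set if its sign, taken in $\{-1,0,+1\}$, is not constant on that set.

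Let $Q$ be two plus the number of calls made so far. By linear programming [14], $O(Q)$ time suffices to decide whether $F$ is cleared and, if it is not, to find a point minimizing $\varphi$ on $K\cap F$. We use two subroutines.

**Lemma 1** *Let $\mathcal F$ be a family of $m$ flats such that no function of $\mathcal H$ crosses $K\cap F$ for any $F\in\mathcal F$. Then all of these flats can be cleared with $O(\log(m+1))$ calls and $(mQ)^{O(1)}$ work.*

*Proof.* Discard the flats that are already cleared. For each remaining $F$, let $p_F$ minimize $\varphi$ on $K\cap F$.

Compute a centerpoint $q$ of the multiset of points $p_F$. By definition, every closed halfspace containing $q$ contains at least a $1/(d+1)$ fraction of these points. A centerpoint always exists [12, Section 1.4], and in fixed dimension it can be found in polynomial time. It lies in the convex hull of the points, and hence in $K_0$. Call $\mathcal S$ at $q$. There are two cases.

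**Case 1:** The oracle returns $h$. At least a $1/(d+1)$ fraction of the flats satisfy $h(p_F)\le h(q)<0$. Since $h$ does not cross $K\cap F$, it is negative on all of $K\cap F$ for each such $F$. Updating $K$ clears these flats.

**Case 2:** The oracle reports that $q$ is feasible. At least a $1/(d+1)$ fraction of the flats satisfy $\varphi(p_F)\ge\varphi(q)$. For each such $F$ we have $\varphi\ge\varphi(q)$ on $K\cap F$. After the update $v\le\varphi(q)$, so these flats are cleared.

Repeating this $O(\log(m+1))$ times clears every flat. ∎

**Lemma 2** *Let $\mathcal F$ be a family of $m\ge1$ flats of dimension $j\ge1$, let $L\subseteq\mathcal H$, and let $r\ge2$ be an integer. There is a constant $C=C(d)$ such that each of the following takes $O(|L|\log(mr))+(mrQ)^{O(1)}$ work and no oracle calls.*

*(a) Construct a family $\mathcal G$ of at most $(mr)^C$ flats of dimension $j-1$, each contained in a member of $\mathcal F$.*

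*(b) Once all the flats in $\mathcal G$ are cleared, construct $L'\subseteq L$ with $|L'|\le |L|/r$ such that no function of $L\setminus L'$ crosses $K\cap F$ for any $F\in\mathcal F$.*

Lemma 2 is proved in Section 3. Note that one list $L'$ serves all $m$ flats, and that the work per member of $L$ is only logarithmic in $m$.

We now choose the reduction factors. Let $\varepsilon\in(0,1)$ be a small constant, depending only on $d$, to be fixed below. Put $\bar r=\lceil n^\varepsilon\rceil$ and

$$r_0=\min\{\bar r,\lceil\log^{(k-1)}n\rceil\},\qquad r_{i+1}=\min\{\bar r,2^{r_i}\},\qquad s_i=r_0r_1\cdots r_{i-1},$$

with $s_0=1$. Then $2\le r_0\le r_1\le\cdots$, and $r_{k-1}=\bar r$. Let $I$ be the least index with $s_I>n$. We have

$$I\le k+\lceil 1/\varepsilon\rceil,\qquad \sum_{i<I}\log r_i=\log s_I\le\log(n\bar r)=O(\log n). \tag{1}$$

The procedure CLEAR$(j,\mathcal F,L,i_0)$ clears a family $\mathcal F$ of $j$-dimensional flats. It returns at once if $\mathcal F$ is empty. Otherwise it proceeds as follows.

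**Step 1.** If $j\ge1$, then for $i=i_0,\ldots,I-1$ carry out the following *round*, which is said to have *index* $i$.

> **Step 1.1** Apply Lemma 2(a) to $\mathcal F$, $L$ and $r_i$, obtaining $\mathcal G$.
>
> **Step 1.2** Call CLEAR$(j-1,\mathcal G,L,i)$, passing a copy of $L$.
>
> **Step 1.3** Apply Lemma 2(b), and replace $L$ by $L'$.

**Step 2.** Clear $\mathcal F$ by Lemma 1.

The algorithm consists of the call CLEAR$(d,\{\mathbf R^d\},\mathcal H,0)$.

*Proof of Theorem 1.* We first prove correctness. Consider the following invariant:

> $|L|\le n/s_i$, and no function of $\mathcal H\setminus L$ crosses $K\cap F$ for any $F\in\mathcal F$.

We show by induction on $j$ that if the invariant holds on entry, with $i=i_0$, then CLEAR clears $\mathcal F$. It does hold for the initial call.

If $j=0$, Lemma 1 applies because no function crosses a point. Suppose that $j\ge1$ and that the invariant holds at the start of a round. Every flat of $\mathcal G$ lies in a flat of $\mathcal F$, so the invariant holds for the call in Step 1.2. That call therefore clears $\mathcal G$. Since $K$ never grows, Step 1.3 establishes the invariant for $i+1$. After the last round $|L|\le n/s_I<1$. Thus $L$ is empty and Lemma 1 applies in Step 2. Correctness now follows from Observation 1.

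Next we bound the sizes of the families. Let $c_d=0$ and $c_{j-1}=C(c_j+1)$. We claim that every call satisfies

$$|\mathcal F|\le r_{i_0}^{\,c_j}. \tag{2}$$

This is true of the initial call. If it is true of some call, then a round of index $i\ge i_0$ in that call produces at most $(r_i^{c_j}r_i)^C=r_i^{c_{j-1}}$ flats, as required. The constants $c_j$ do not depend on $\varepsilon$ or $k$.

A round is determined by its own index and the indices of the at most $d-1$ rounds enclosing it. None of these indices exceeds its own. Hence the whole computation has at most $d(i+1)^{d-1}$ rounds of index $i$.

Charge the oracle calls made in Step 2 of a call to the round that started that call. By (2) and Lemma 1, a round of index $i$ is charged $O(\log r_i)$. The initial call contributes $O(1)$. By (1), the number of oracle calls is

$$O\Big(\sum_{i<I}(i+1)^{d-1}\log r_i\Big)=O(k^{d-1}\log n).$$

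It remains to bound the work. Both $Q$ and the number of rounds are polylogarithmic in $n$. By (2), the terms $(mQ)^{O(1)}$ and $(mrQ)^{O(1)}$ of the two lemmas therefore add up to $\bar r^{\,c}\log^{O(1)}n$, where $c$ depends only on $d$. We choose $\varepsilon\le 1/(2c)$, so that this is $O(n)$.

The remaining work in a round of index $i$ is $O((n/s_i)\log r_i)$. For $i=0$ this is $O(n+n\log^{(k)}n)$, and there are at most $d$ such rounds. For $i\ge1$ we have $\log r_i\le r_{i-1}$ and $s_i\ge 2^{i-1}r_{i-1}$, so the work is $O(n/2^i)$. These rounds cost

$$O\Big(\sum_{i\ge1}(i+1)^{d-1}\,n/2^i\Big)=O(n)$$

in all. ∎

## 3 Finding $\mathcal G$ and $L'$

We rely on the partition theorem of Matoušek [11]. A hyperplane *cuts* a relatively open simplex if it meets the simplex without containing it.

**Theorem 3 (Matoušek)** *Let $D\ge2$ be fixed. Given $N$ points in $\mathbf R^D$ and an integer $t$ with $2\le t\le\sqrt N$, one can partition the points deterministically, in $O(N\log t)$ time, into $O(t)$ classes of at most $2N/t$ points each. Each class is enclosed in a relatively open simplex, possibly of lower dimension, and every hyperplane cuts $O(t^{1-1/D})$ of these simplices.*

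Identify $\lambda\in\mathbf R^d$ with $(1,\lambda)\in\mathbf R^D$, where $D=d+1$. Every affine function then becomes a linear function on $\mathbf R^D$, and its coefficients form a point of $\mathbf R^D$. Apply Theorem 3 to the points of $L$, with

$$t=(Amr)^D$$

for a sufficiently large integer constant $A$. If $|L|<t^2$, instead make each point its own class and its own simplex. In either case, choose one *representative* from each class. There are $O(t^2)$ representatives.

A nonzero vector $u\in\mathbf R^D$ *splits* a class if the hyperplane $\{h:h(u)=0\}$ cuts the simplex of that class.

**Observation 2** *If $u$ does not split a class, then all members of the class have the same sign at $u$. The classes split by $u$ contain $O(|L|/(Amr))$ functions in all.*

### 3.1 The flats $\mathcal G$

Fix $F\in\mathcal F$, and let $\widehat F\subseteq\mathbf R^D$ be its linear span, which has dimension $j+1$. Take the representatives together with the $D$ coordinate functions, omitting those that vanish on $\widehat F$. Their zero sets divide $\widehat F$ into closed cones of dimension $j+1$. Because the coordinate functions are included, these cones are pointed.

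Let $U_F$ contain one generator for each extreme ray of these cones. For every $j$-dimensional subspace spanned by members of $U_F$, add its intersection with $F$ to $\mathcal G$, unless that intersection is empty. Since $F$ spans $\widehat F$, every flat added has dimension $j-1$.

For each $F$, the number of flats added and the work are $t^{O(1)}$. Together with the $O(|L|\log t)$ work of Theorem 3, this proves Lemma 2(a).

### 3.2 The list $L'$

Suppose that all the flats in $\mathcal G$ are cleared. For each $F\in\mathcal F$ that is not cleared, do the following.

**Step 1.** Find a point $p\in K\cap F$, and a cone $Z$ of Section 3.1 that contains $p$.

**Step 2.** Among the generators of $Z$, find a basis $u_0,\ldots,u_j$ of $\widehat F$ in which $p$ has nonnegative coordinates. Such a basis exists by Carathéodory's theorem, and we find it by trying all choices.

**Step 3.** Mark every class that is split by one of $u_0,\ldots,u_j$.

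Let $L'$ be the union of the marked classes. The work is $O(|L|)+(mrQ)^{O(1)}$. At most $mD$ vectors are used in Step 3, so Observation 2 gives $|L'|\le |L|/r$ when $A$ is large enough.

We must show that no $h\in L\setminus L'$ crosses $K\cap F$. Each coordinate with respect to $u_0,\ldots,u_j$ vanishes exactly on a subspace spanned by $j$ members of $U_F$. The intersection of that subspace with $F$ is either empty or cleared. Hence no coordinate vanishes anywhere on the convex set $K\cap F$. All the coordinates are nonnegative at $p$, so they are all positive throughout $K\cap F$.

Let $g$ be the representative of the class of $h$. By the construction of $Z$, the values $g(u_0),\ldots,g(u_j)$ are all nonnegative or all nonpositive. The class is unmarked, so $h$ has the same signs as $g$ at these vectors. It follows that $h$ has one and the same sign at every positive combination of $u_0,\ldots,u_j$. In particular, its sign is constant on $K\cap F$. This proves Lemma 2(b). ∎

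## 4 Curved constraints

We now prove Theorem 2. We need two facts from real algebraic geometry [5, 6].

**Decomposition.** Given $s$ sets of complexity at most $b$ in $\mathbf R^d$, one can partition $\mathbf R^d$ into $s^{O(1)}$ *cells*, in $s^{O(1)}$ time, so that each given set is a union of cells. Each cell is a point or is homeomorphic to an open cube. Its complexity is bounded in terms of $b$ and $d$ alone.

**Quantifier elimination.** The truth of a fixed first-order formula over the reals is determined by the signs of finitely many fixed polynomials in its free variables.

We run CLEAR with $k=2$ and with families of cells of dimension at most $j$ in place of $j$-dimensional flats. We may assume that $n$ exceeds any given constant, since we can pad $\mathcal H$. In particular, $r_i\ge\log n$ for all $i$. For now, assume that $Q\le\log^2 n$ throughout. This is justified at the end.

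The set $K\cap F$ need no longer be connected. We therefore say that $h\in\mathcal H$ *crosses* a set $X$ if some connected component of $X$ meets both $h$ and its complement. If $h$ does not cross $X$, then it crosses no subset of $X$. Apart from the two lemmas, this is the only property of crossing used in Section 2. Decomposition divides $K\cap F$ into $Q^{O(1)}$ cells, so this set has $Q^{O(1)}$ components.

**The analogue of Lemma 1.** Divide each $K\cap F$ into cells. By hypothesis, each such cell $X$ is either contained in or disjoint from each member of $\mathcal H$. Let $p_X$ minimize $\varphi$ on the closure of $X$. Such a point exists by the assumption on $K_0$ and $\varphi$, and it can be found in constant time. Query a centerpoint $q$ of the points $p_X$.

Suppose the oracle returns $h$. Since $h$ is closed and convex, some closed halfspace containing $q$ is disjoint from $h$. Thus $p_X\notin h$ for at least a $1/(d+1)$ fraction of the cells. Since $h$ is closed, each of these cells has a point outside $h$, and so lies entirely outside $h$. If instead the oracle reports that $q$ is feasible, Case 2 of Lemma 1 applies unchanged.

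Repeating this with the remaining cells clears $\mathcal F$ with $O(\log(mQ))$ calls and $(mQ)^{O(1)}$ work.

**The analogue of Lemma 2.** A set of bounded complexity is specified by $O(1)$ real parameters, namely its coefficients and a code for its Boolean formula. By quantifier elimination, whether a cell $X$ meets both $h$ and its complement is determined by the signs of $O(1)$ fixed polynomials in the parameters of $h$ and $X$.

Map $h$ to the vector of all monomials in its parameters, up to a sufficiently large constant degree. This is a point of $\mathbf R^D$ for some constant $D$. For a fixed $X$, the polynomials above become affine functions of this point. Hence $X$ determines $O(1)$ hyperplanes in $\mathbf R^D$, and the position of the point relative to them decides whether $h$ crosses $X$.

Partition the points of $L$ and choose representatives as in Section 3, with a value of $t$ specified below. For each $F\in\mathcal F$, decompose $\mathbf R^d$ with respect to $F$ and the representatives. Put into $\mathcal G$ the cells that lie in $F$ and have smaller dimension than $F$.

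The other cells in $F$ are disjoint, and by invariance of domain they are relatively open in $F$. Once $\mathcal G$ is cleared, they cover $K\cap F$. Each component of $K\cap F$ therefore lies in just one of them. Consequently, at most $m\log^{a}n$ of these cells meet $K$, for some constant $a$. We identify them by decomposition.

For each cell $X$ so identified, mark the classes whose simplices are cut by one of the hyperplanes of $X$. Let $L'$ be the union of the marked classes. No representative crosses $X$, and hence no member of an unmarked class does. So no member of $L\setminus L'$ crosses any $K\cap F$.

Taking $t=\lceil Amr\log^{a}n\rceil^{D}$ gives $|L'|\le|L|/r$. Since $r\ge\log n$, we again have $t=(mr)^{O(1)}$, and the bounds of Lemma 2 hold.

**Completing the proof.** The cells in $\mathcal F$ do not change from one round to the next. Their complexity increases only when the recursion descends, which happens at most $d$ times along any chain of calls. All the exponents above therefore depend only on $b$ and $d$, and $\varepsilon$ can be chosen as in Section 2.

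There are $O(1)$ rounds, and each call of CLEAR makes $O(\log n)$ oracle calls in its Step 2. These estimates hold as long as $Q\le\log^2n$, and they give $Q=O(\log n)$. For large $n$ the assumed bound on $Q$ is thus never reached. The work is $O(n\log r_0)=O(n\log\log n)$. ∎

## 5 Applications

In this section $d$ and $k$ are fixed, and $n$ is large. The first consequence is a weighted search, whose cost depends only on the weights of the constraints that the oracle actually returns.

**Corollary 1** *In the setting of Theorem 1, let $\mathcal H$ carry positive weights with sum $W$. The search problem can be solved with $O(n\log^{(k)}n)$ work and $O(1+\log(W/w_0))$ calls, where $w_0$ is the least weight of a function returned by the oracle ($w_0=W$ if none is returned).*

*Proof.* Let $\mathcal H_i$ consist of the $\min\{n,2^{2^i}\}$ heaviest functions. These sets can be found in $O(n)$ time by selection. For $i=0,1,\ldots$, run the algorithm of Theorem 1 on $\mathcal H_i$, with parameter $\min\{k,\log^*|\mathcal H_i|\}$. Abandon the run if the oracle returns a function outside $\mathcal H_i$. By Observation 1, a run that finishes gives a correct answer.

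Run $i$ makes $O(2^i)$ calls. If run $i\ge1$ is started, then the oracle has returned a function outside $\mathcal H_{i-1}$, and so $w_0\le W/2^{2^{i-1}}$. Summing the calls and the work over the runs gives the stated bounds. ∎

The second consequence concerns the learning problem of Maass and Turán [10]. A set of $n$ known points in $\mathbf R^d$ is labelled by an unknown halfspace. An *equivalence query* proposes a halfspace, and the answer is a misclassified point if there is one.

**Corollary 2** *A halfspace that labels all the points correctly can be found deterministically with $O(\log n)$ equivalence queries and $O(n\log^{(k)}n)$ work.*

*Proof.* Work in $\mathbf R^{d+1}$, and let $\mathcal H$ contain the two functions $\pm\lambda\cdot(1,p)-1$ for each point $p$. Let $\mathcal H^*$ contain the one whose sign agrees with the label of $p$. The two label classes are finite and can be strictly separated, so $P\ne\emptyset$.

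To answer a call at $\lambda$, propose a halfspace that labels $p$ positive exactly when $\lambda\cdot(1,p)\ge0$. A misclassified point supplies a violated member of $\mathcal H^*$. If there is no misclassified point, we stop. Until we stop, $K$ contains the nonempty set $P$. Hence we stop within the bounds of Theorem 1. ∎
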